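# SECOND ORDER SEQUENTIAL FORMULA FOR INTEGRAL SUM OF LOWER SEMICONTINUOUS FUNCTIONS ON $\mathbb R^n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that every second order subjet of an integral sum of lower semicontinuous functions on $\mathbb R^n$, having locally an integrable lower bound, is a limit of integrals of subjets of the summands taken at uniformly close points. No convexity or qualification condition is needed. We also extend the Crandall–Ishii theorem on sums, in sequential form, to integral functionals on $L^2(T,\mathbb R^n)$ with a quadratic lower bound. The matrix inequality then becomes an operator inequality on the whole space. The main tool is a Jensen lemma in $L^2$, proved by optimal transport. As an application, we obtain a Jacobi condition, in the form of a partially convexified inclusion, for Lagrangians which are uniformly Lipschitz and semiconcave around a weak local minimizer.

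*2020 Mathematics Subject Classification.* 49J52, 49J53, 49K05, 49L25, 28B20.

*Key words and phrases.* Normal integrand, integral functional, subjet, theorem on sums, Jensen lemma, Jacobi condition.

## 1. Introduction

Our subject is the second order behaviour of the integral sum

$$I_f(x)=\int_T f(t,x)\,d\mu(t),\tag{1.1}$$

where $(T,\mathcal T,\mu)$ is a complete σ-finite measure space and $f:T\times\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is a normal integrand, convex or not.

At first order, differentiation under the integral sign is well understood. For convex integrands, Ioffe [10] showed without qualification condition that the subgradients of $I_f$ are limits of integrals of subgradients of the functions $f_t:=f(t,\cdot)$ at nearby points. Lopez and Thibault [16] deduced this from a sequential composition rule (see [25]), by writing $I_f$ as the restriction to constant mappings of

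$$\mathfrak I_f(u)=\int_T f(t,u(t))\,d\mu(t).\tag{1.2}$$

They also treated uniform convergence of the points. Later developments, including nonconvex integrands, can be found in [4, 8, 19].

At second order, a limit is needed even for Lipschitz convex integrands. Indeed, $\int_{-1}^1|x-t|\,dt=1+x^2$ near $0$, although almost every summand is affine near $0$. Writing $J^{2,-}$ for the second order subjet, we are led to the following question. Given $(\bar x^*,Q)\in J^{2,-}I_f(\bar x)$, can one find mappings $u_k$ tending to $\bar x$, together with $u_k^*$ and $B_k$, such that

$$(\bar x^*,Q)=\lim_{k\to\infty}\int_T(u_k^*(t),B_k(t))\,d\mu(t),\qquad (u_k^*(t),B_k(t))\in J^{2,-}f_t(u_k(t))\ \text{ a.e.}?\tag{1.3}$$

For finite $T$, this is the fuzzy sum rule of Deville–El Haddad [7] and Ioffe–Penot [11]. It is a form of the theorem on sums of Crandall and Ishii [5, 6], which rests on Alexandrov's theorem and Jensen's lemma [13] in the product space $(\mathbb R^n)^T$. Both tools use Lebesgue measure on that space, which is no longer available when $T$ is infinite. For general functions on Hilbert space the sum rule is false [7], and the substitute due to Lions [15] gives sharp second order information only on finite dimensional subspaces. The second order Leibniz rules of Mordukhovich and Pérez-Aros [20] concern a different object, the coderivative of the subdifferential mapping. The infinite dimensional generalized Hessians of Páles and Zeidan [21] are convex sets attached to $C^{1,1}$ functions.

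We show that Jensen's lemma holds in $L^2(T,\mathbb R^n)$ in the following sense. After an arbitrarily small linear perturbation, a quadratically coercive, lower semicontinuous, semiconcave function has a minimizer $w$ such that $w(t)$ avoids a prescribed null set $N_t$ for almost every $t$ (Theorem 3.1). This allows us to carry out the composition approach of [16] at second order (Theorem 4.1), with three consequences.

- The theorem on sums holds in sequential form for $\mathfrak I_f$ on $L^2(T,\mathbb R^n)$, whenever $f$ has a quadratic lower bound. The operator coupling the summands is arbitrary, and the constants are those of Crandall and Ishii (Corollary 4.1).
- Formula (1.3) holds, with $u_k\to\bar x$ uniformly, whenever $f$ has an integrable lower bound near $\bar x$ (Theorem 5.1).
- The partially convexified Euler–Lagrange inclusion of [12, 18] has a second order counterpart, for fixed endpoints and Lagrangians that are uniformly Lipschitz and semiconcave around the minimizer (Theorem 6.2).

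As for finite sums, these formulas are necessary conditions, and no converse is asserted. The space $\mathbb R^n$ cannot be replaced by a Hilbert space in (1.3), with convergence in norm (Example 5.2).

## 2. Preliminaries

We write $L^2:=L^2(T,\mathbb R^n)$ and denote by $\mathbb S^n$ the space of symmetric matrices with the operator norm. For a symmetric matrix or a bounded self-adjoint operator $S$, we put $S[h]:=\langle Sh,h\rangle$, and $\preceq$ is the order of quadratic forms. An element of $L^\infty(T,\mathbb S^n)$ is identified with the multiplication operator that it defines on $L^2$.

Let $\varphi$ be an extended real valued function on a Hilbert space, finite at $x$. Its *subjet* $J^{2,-}\varphi(x)$ is the set of pairs $(x^*,Q)$, with $Q$ bounded and self-adjoint, such that

$$\varphi(x+h)\ge\varphi(x)+\langle x^*,h\rangle+\tfrac12Q[h]+o(\|h\|^2).$$

In $\mathbb R^n$, the *limiting subjet* $\bar J^{2,-}\varphi(x)$ consists of the limits of elements of $J^{2,-}\varphi(x_k)$, where $x_k\to x$ and $\varphi(x_k)\to\varphi(x)$. A pair remains in either set when $Q$ is decreased.

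A finite function $\varphi$ is *$\kappa$-semiconcave* if $\varphi-\frac\kappa2\|\cdot\|^2$ is concave. In that case $\varphi(x+h)+\varphi(x-h)-2\varphi(x)\le\kappa\|h\|^2$, so that $Q\preceq\kappa\,\mathrm{Id}$ in every subjet.

A *normal integrand* is a $\mathcal T\otimes\mathcal B(\mathbb R^n)$-measurable function $f$ such that each $f_t$ is proper and lower semicontinuous (lsc). For the measurability of infima and of selections of minimizers we refer to [23, Chapter 14]. We shall often assume that, for some $\alpha\in L^1(T,\mathbb R)$ and $c>0$,

$$f(t,y)\ge-\alpha(t)-c|y|^2\quad\text{for all }(t,y).\tag{2.1}$$

A set $N\in\mathcal T\otimes\mathcal B(\mathbb R^n)$ will be called *negligible* if all its sections $N_t\subset\mathbb R^n$ are Lebesgue null.

The next two lemmas are standard.

**Lemma 2.1.** *Let $f$ be a normal integrand satisfying (2.1). Then $\mathfrak I_f$ is lsc on $L^2$. If $u_k\to u$ in $L^2$ and $\limsup_k\mathfrak I_f(u_k)\le\mathfrak I_f(u)<\infty$, then $f(\cdot,u_k)\to f(\cdot,u)$ in $L^1$.*

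*Proof.* Adding $\alpha(t)+c|y|^2$, we may assume $f\ge0$. By a subsequence argument, we may also assume that $u_k\to u$ a.e. Fatou's lemma gives the first assertion. Put $e_k:=f(\cdot,u_k)$ and $e:=f(\cdot,u)$. By dominated convergence $\int(e-e_k)^+\,d\mu\to0$, and the second assertion follows from $|e_k-e|=(e_k-e)+2(e-e_k)^+$. □

**Lemma 2.2.** *Let $f$ be a normal integrand satisfying (2.1), let $0<\lambda\le1/(8c)$, and put*

$$g(t,y):=\min_{z\in\mathbb R^n}\Big\{f(t,z)+\frac{|z-y|^2}{2\lambda}\Big\}.$$

*Then $g$ is a normal integrand, each $g_t$ is $\lambda^{-1}$-semiconcave, and $g(t,y)\ge-\alpha(t)-2c|y|^2$. The set $N$ of pairs $(t,y)$ such that $g_t$ has no second order Taylor expansion at $y$ is negligible. The coefficients $\nabla g_t(y)$ and $\nabla^2g_t(y)$ of the expansion are measurable outside $N$.*

*For $(t,y)\notin N$, the minimum is attained at $z=y-\lambda\nabla g_t(y)$, and*

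$$(\nabla g_t(y),\nabla^2g_t(y))\in J^{2,-}f_t(z),\qquad g_t(y+h)\le g_t(y)+\langle\nabla g_t(y),h\rangle+\frac{|h|^2}{2\lambda}.\tag{2.2}$$

*Proof.* Attainment and the lower bound follow from $|z|^2\le2|y|^2+2|z-y|^2$. The function $g_t-|\cdot|^2/(2\lambda)$ is an infimum of affine functions. Hence $g_t$ is semiconcave, and $N_t$ is null by Alexandrov's theorem [6, Theorem A.2].

The only possible coefficients of an expansion are limits of sequences of difference quotients, and the expansion can be tested on rational increments. This gives the measurability assertions.

If $z$ is a minimizer, then $g_t(y+h)$ is bounded above by both

$$f_t(z+h)+\frac{|z-y|^2}{2\lambda}\qquad\text{and}\qquad f_t(z)+\frac{|z-y-h|^2}{2\lambda},$$

with equality at $h=0$. The first bound gives the inclusion in (2.2). The second gives $\nabla g_t(y)=(y-z)/\lambda$ and the inequality. □

## 3. Jensen's lemma in $L^2$

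We shall use two known results. The first is Stegall's variational principle [24] in its coercive form (see [22, Section 5]). The second is McCann's version [17] of Brenier's theorem.

**(S)** If $\Psi$ is a proper lsc function on a Hilbert space and $\Psi-\|\cdot\|$ is bounded below, then there are vectors $z^*$ of arbitrarily small norm such that $\Psi-\langle z^*,\cdot\rangle$ attains its minimum.

**(M)** If $\nu$ and $\sigma$ are probability measures on $\mathbb R^n$ and $\nu$ is absolutely continuous, then there is a convex function, differentiable $\nu$-a.e., whose gradient maps $\nu$ onto $\sigma$.

**Theorem 3.1.** *Let $C$ be a nonempty bounded closed subset of a Hilbert space $X$, and let $\Phi:C\times L^2\to\mathbb R$ be lsc. Assume that there are $a,b,\kappa>0$ such that $\Phi(x,w)\ge a\|w\|^2-b$ and each $\Phi(x,\cdot)$ is $\kappa$-semiconcave. Let $N$ be negligible and $\varepsilon>0$.*

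*Then there are $\xi\in X$ and $\zeta\in L^2$, of norm at most $\varepsilon$, such that*

$$(x,w)\mapsto\Phi(x,w)-\langle\xi,x\rangle-\langle\zeta,w\rangle$$

*has a minimizer $(x,w)$ with $w(t)\notin N_t$ for a.e. $t$.*

When $T$ and $C$ are singletons, this says that the minimizers of small linear perturbations do not form a null set, which is the conclusion of Jensen's lemma. Note that $\Phi$ need not be an integral functional.

For the proof we construct a convex integrand with infinite curvature on $N$. The use of a solution of a Monge–Ampère equation as a barrier against a small set is familiar from Krylov's estimates for diffusions [14, Chapter 2]. For a convex function $h$ on $\mathbb R^n$, put

$$\omega_h(y,r):=\max_{|z|\le r}\,\big(h(y+z)+h(y-z)-2h(y)\big).$$

**Lemma 3.1.** *Let $N$ be negligible. There is a normal integrand $h$, with each $h_t$ convex, $1$-Lipschitz and vanishing at $0$, such that for a.e. $t$*

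$$\lim_{r\downarrow0}\ r^{-2}\omega_{h_t}(y,r)=+\infty\quad\text{for every }y\in N_t.\tag{3.1}$$

*Proof.* Passing to an equivalent measure, we may assume that $\mu$ is a probability. The set $N$ is null for the product of $\mu$ and Lebesgue measure. For each $i\ge1$, it is therefore contained in a countable union $U_i$ of measurable rectangles, with open second factors, whose product measure is at most $2^{-i}$.

The function $e^{-|y|^2}+\sum_i\mathbf 1_{U_i}(t,y)$ is integrable in $y$ for $t$ outside a null set. On that null set we take $h_t=0$. For the other $t$, let $\nu_t$ be the probability measure whose density is proportional to this function. As the sections of the $U_i$ are open, the balls $D(y,r)$ satisfy

$$\lim_{r\downarrow0}\ r^{-n}\nu_t(D(y,r))=+\infty\quad\text{for every }y\in N_t.\tag{3.2}$$

Fix $t$. By (M), there is a convex function $h$ whose gradient maps $\nu_t$ onto the uniform probability $\sigma$ on the unit ball. Since $\nu_t$ is equivalent to Lebesgue measure, $h$ is finite everywhere and $1$-Lipschitz. We normalize it by $h(0)=0$.

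Let $y\in\mathbb R^n$, $r>0$, $q\in\partial h(y)$, and $\omega:=\omega_h(y,2r)$. The convex function $z\mapsto h(y+z)-h(y)-\langle q,z\rangle$ takes its values in $[0,\omega]$ for $|z|\le2r$. Hence $|\nabla h-q|\le\omega/r$ a.e. on $D(y,r)$. A ball of radius $\omega/r$ has $\sigma$-measure at most $(\omega/r)^n$, and so

$$\omega_h(y,2r)\ge r\,\nu_t(D(y,r))^{1/n}\quad\text{for all }y\in\mathbb R^n,\ r>0.\tag{3.3}$$

Let $\mathcal K$ be the compact metrizable space of convex $1$-Lipschitz functions vanishing at $0$, with the topology of locally uniform convergence. Let $\Gamma(t)$ be the set of $h\in\mathcal K$ satisfying (3.3). We have just seen that it is nonempty. Both sides of (3.3) are continuous in $(y,r)$, so it suffices to test rational $(y,r)$. The graph of $\Gamma$ thus belongs to $\mathcal T\otimes\mathcal B(\mathcal K)$, and the von Neumann–Aumann theorem [3, Theorem III.22] provides a measurable selection $t\mapsto h_t$. Now (3.1) follows from (3.2) and (3.3). □

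*Proof of Theorem 3.1.* Take $h$ from Lemma 3.1 and a strictly positive $\beta\in L^2(T,\mathbb R)$ with $\|\beta\|\le\varepsilon/2$. The function

$$H(w):=\int_T\beta(t)\,h_t(w(t))\,d\mu(t)$$

is convex and $(\varepsilon/2)$-Lipschitz on $L^2$. Apply (S) to $\Phi-H$, extended by $+\infty$ outside $C\times L^2$. We obtain $\xi$ and $\zeta_0$, of norm at most $\varepsilon/2$, and a minimizer $(x,w)$ of

$$\Psi(x',w'):=\Phi(x',w')-H(w')-\langle\xi,x'\rangle-\langle\zeta_0,w'\rangle.$$

Adding the inequalities $\Psi(x,w\pm v)\ge\Psi(x,w)$ and using semiconcavity, we get

$$H(w+v)+H(w-v)-2H(w)\le\kappa\|v\|^2\quad\text{for all }v\in L^2.$$

Take $v=z\mathbf 1_S$, where $z\in\mathbb Q^n$ and $S$ is any set of finite measure. It follows that, for a.e. $t$,

$$\beta(t)\,\omega_{h_t}(w(t),r)\le\kappa r^2\quad\text{for all }r>0.$$

By (3.1), $w(t)\notin N_t$ a.e.

Finally, choose $\zeta_1\in\partial H(w)$, so that $\|\zeta_1\|\le\varepsilon/2$. The point $w$ minimizes $H-\langle\zeta_1,\cdot\rangle$. Adding this function to $\Psi$ gives the conclusion with $\zeta=\zeta_0+\zeta_1$. □

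## 4. Subjets of integral functionals on Hilbert space

The following composition rule is a second order counterpart, for integral functionals, of the rule used in [16, Theorem 3.1].

**Theorem 4.1.** *Let $f$ be a normal integrand satisfying (2.1), let $X$ be a Hilbert space, and let $A:X\to L^2$ be continuous and linear. Put $F:=\mathfrak I_f\circ A$ and let $(\bar x^*,Q)\in J^{2,-}F(\bar x)$. Assume one of the following:*

(C1) *$A$ is onto;*

(C2) *$\mathfrak I_f$ is finite and uniformly continuous on a neighborhood of $A\bar x$;*

(C3) *$Q$ is compact, and $\liminf_i\mathfrak I_f(v_i)\ge F(x)$ whenever $x_i\to x$ weakly and $\|v_i-Ax_i\|\to0$.*

*Then there are $x_k\in X$, $u_k,u_k^*\in L^2$, $B_k\in L^\infty(T,\mathbb S^n)$ and positive numbers $\varepsilon_k\to0$ such that*

(a) $(u_k^*(t),B_k(t))\in J^{2,-}f_t(u_k(t))$ *a.e.;*

(b) $\|A^*u_k^*-\bar x^*\|\to0$ *and* $A^*B_kA\succeq Q-\varepsilon_k\mathrm{Id}$*;*

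(c) $u_k\to A\bar x$ *in $L^2$ and* $f(\cdot,u_k)\to f(\cdot,A\bar x)$ *in $L^1$;*

(d) $\langle u_k^*,u_k-A\bar x\rangle\to0$*;*

(e) $\|x_k-\bar x\|\to0$, $\ \|u_k^*\|\,\|u_k-Ax_k\|\to0$, *and* $\|B_k\|_\infty\|u_k-Ax_k\|^2\to0$.

By Lemma 2.1, the semicontinuity required in (C3) holds if $A$ is compact or if all the $f_t$ are convex. In particular, **(C3) always holds when $X$ is finite dimensional.**

In infinite dimension the three conditions cannot simply be omitted. Take $X=L^2=\ell^2$, $(Ax)(i)=x_i/i$ and $f(i,y)=i^2y^2/2$. Then $(0,\mathrm{Id})\in J^{2,-}F(0)$, whereas $A^*B_kA$ is compact.

For the proof we assume $\bar x=0$. This amounts to replacing $f(t,y)$ by $f(t,A\bar x(t)+y)$, which still satisfies a bound of the form (2.1). Put

$$\phi(x):=\langle\bar x^*,x\rangle+\tfrac12Q[x].$$

Conditions (C1)–(C3) enter only through the next lemma, a decoupling property of the kind usual in fuzzy calculus (see [2]).

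**Lemma 4.1.** *Under the assumptions of Theorem 4.1, for every $\delta>0$ there is $r>0$ such that*

$$\liminf_i\Big[\mathfrak I_f(v_i)-\phi(x_i)+\frac\delta2\|x_i\|^2\Big]\ge F(0)\tag{4.1}$$

*whenever $\|x_i\|\le r$ and $\|v_i-Ax_i\|\to0$.*

*Proof.* Choose $r$ so that

$$F(x)-\phi(x)+\frac\delta2\|x\|^2\ge F(0)\quad\text{for }\|x\|\le2r.\tag{4.2}$$

Under (C1), the open mapping theorem gives $v_i=Ax_i'$ with $\|x_i'-x_i\|\to0$, and we apply (4.2) at $x_i'$.

Under (C2), we decrease $r$ so that $\mathfrak I_f(v_i)-F(x_i)\to0$ for all the sequences in question, and we apply (4.2) at $x_i$.

Under (C3), we pass to a subsequence which realizes the lower limit and along which $x_i\to x$ weakly. Then $\phi(x_i)\to\phi(x)$ and $\liminf_i\|x_i\|\ge\|x\|$, and we apply (4.2) at $x$. □

*Proof of Theorem 4.1.* Fix $\delta>0$. Let $C$ be the closed ball of $X$ with center $0$ and radius $r$ given by Lemma 4.1. For $0<\lambda\le1/(8c)$, take $g$ and $N$ from Lemma 2.2, and define on $C\times L^2$

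$$\Phi(x,w):=\mathfrak I_g(w)+\frac1{2\lambda}\|w-Ax\|^2-\phi(x)+\delta\|x\|^2.$$

We have

$$-\alpha(t)-2c|y|^2\le g(t,y)\le f(t,0)+\frac{|y|^2}{2\lambda}.$$

Hence $\Phi$ is finite and lsc, and $\Phi(x,w)\ge c\|w\|^2-b$ for some $b$. It is also $(2/\lambda)$-semiconcave in $w$. Theorem 3.1 with $\varepsilon=\lambda$ provides $\xi$, $\zeta$ and a minimizer $(x,w)$ with $w(t)\notin N_t$ a.e. We may thus define measurable mappings by

$$u^*(t):=\nabla g_t(w(t)),\qquad B(t):=\nabla^2g_t(w(t)),\qquad u:=w-\lambda u^*.$$

All these objects depend on $\lambda$. By (2.2), they satisfy (a).

Testing minimality with $w+z\mathbf 1_S$, as in Section 3, we see that for a.e. $t$ the point $w(t)$ minimizes

$$y\mapsto g_t(y)+\frac{|y-Ax(t)|^2}{2\lambda}-\langle\zeta(t),y\rangle.$$

Therefore $u^*=\zeta+(Ax-w)/\lambda\in L^2$ and $B(t)\succeq-\lambda^{-1}\mathrm{Id}$. With semiconcavity, this gives $\|B\|_\infty\le1/\lambda$.

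We now let $\lambda\to0$. Put

$$\theta:=\frac{\|u-w\|^2+\|w-Ax\|^2}{2\lambda},$$

so that

$$\|u-Ax\|^2\le4\lambda\theta,\qquad\|w-Ax\|^2\le2\lambda\theta,\qquad\|u^*\|^2\le2\theta/\lambda.\tag{4.3}$$

Comparing $(x,w)$ with $(0,0)$ yields

$$\mathfrak I_f(u)+\theta-\phi(x)+\delta\|x\|^2\le F(0)+\lambda r+\lambda\|w\|.\tag{4.4}$$

By (2.1) and (4.3),

$$\mathfrak I_f(u)\ge-\|\alpha\|_1-2c\|A\|^2r^2-8c\lambda\theta,\qquad\|w\|\le\|A\|r+\sqrt{2\lambda\theta}.$$

It follows that $\theta$ remains bounded as $\lambda\to0$. Thus $\|u-Ax\|\to0$, and the right side of (4.4) tends to $F(0)$. Combining (4.1) and (4.4), we obtain $\theta\to0$ and $x\to0$.

Consequently $u\to0$ in $L^2$ and $\limsup\mathfrak I_f(u)\le F(0)$, so Lemma 2.1 gives (c). Assertion (e) follows from (4.3), since

$$\|u^*\|\,\|u-Ax\|\le3\theta,\qquad\|B\|_\infty\|u-Ax\|^2\le4\theta.$$

For small $\lambda$, the point $x$ is interior to $C$. Fix such a $\lambda$ and $\eta\in X$. Comparing $(x,w)$ with $(x+s\eta,w+sA\eta)$ for small real $s$, we get

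$$\mathfrak I_g(w+sA\eta)-\mathfrak I_g(w)\ge s\langle x^*,\eta\rangle+\frac{s^2}2\big(Q[\eta]-2\delta\|\eta\|^2\big),\tag{4.5}$$

where $x^*:=\bar x^*+Qx-2\delta x+\xi+A^*\zeta$. By (2.2), the left side is at most $s\langle u^*,A\eta\rangle+s^2\|A\eta\|^2/(2\lambda)$. Since $s$ may have either sign, $A^*u^*=x^*$. Hence (4.5) becomes

$$\int_T\frac2{s^2}\Big(g_t\big(w(t)+sA\eta(t)\big)-g_t(w(t))-s\langle u^*(t),A\eta(t)\rangle\Big)d\mu(t)\ge Q[\eta]-2\delta\|\eta\|^2.$$

The integrand is at most $|A\eta(t)|^2/\lambda$, and it tends to $B(t)[A\eta(t)]$ as $s\to0$. Fatou's lemma gives

$$A^*BA\succeq Q-2\delta\,\mathrm{Id}.$$

As $\lambda\to0$, we have $A^*u^*=x^*\to\bar x^*$. Moreover,

$$\langle u^*,u\rangle=\langle u^*,u-Ax\rangle+\langle x^*,x\rangle\to0,$$

which is (d). It remains to take $\delta=1/k$ and to choose $\lambda$ sufficiently small for each $k$. □

The choice $A=\mathrm{Id}$ gives the theorem on sums for an arbitrary measure. For finite $T$, the last assertion below is the Crandall–Ishii theorem [6, Theorem 3.2], written for subjets.

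**Corollary 4.1.** *Let $f$ be a normal integrand satisfying (2.1), let $(\bar u^*,Q)\in J^{2,-}\mathfrak I_f(\bar u)$ in $L^2$, and let $\gamma>0$. There are $u_k\to\bar u$ and $u_k^*\to\bar u^*$ in $L^2$, $B_k\in L^\infty(T,\mathbb S^n)$ and $\varepsilon_k\to0$ such that $f(\cdot,u_k)\to f(\cdot,\bar u)$ in $L^1$, assertion* (a) *holds, and*

$$Q-\gamma Q^2-\varepsilon_k\mathrm{Id}\ \preceq\ B_k\ \preceq\ (\gamma^{-1}+\|Q\|)\,\mathrm{Id}\quad\text{on }L^2.\tag{4.6}$$

*Further, some $B\in L^\infty(T,\mathbb S^n)$ satisfies (4.6) with $0$ in place of $\varepsilon_k$, together with*

$$B(t)\in\operatorname{co}\{S:(\bar u^*(t),S)\in\bar J^{2,-}f_t(\bar u(t))\}\quad\text{a.e.}$$

*If $T$ is countable, the convex hull can be omitted.*

*Proof.* Theorem 4.1, under (C1), gives all the sequential assertions, except that (4.6) is replaced by $B_k\succeq Q-\varepsilon_k\mathrm{Id}$. Put

$$\lambda:=(\gamma^{-1}+\|Q\|)^{-1},\qquad\psi(s):=\frac s{1+\lambda s}\quad(s>-1/\lambda).$$

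The function $\psi$ is operator monotone, because inversion reverses the order of positive invertible operators. It satisfies $\psi(s)\le\min\{s,1/\lambda\}$, and $\psi(s)\ge s-\gamma s^2$ for $s\ge-\|Q\|$.

For large $k$, the operator $\psi(B_k)$ is defined and is the multiplication by $\psi(B_k(t))\preceq B_k(t)$. So it still satisfies (a). Moreover $\psi(B_k)\succeq\psi(Q-\varepsilon_k\mathrm{Id})$, and the latter operator tends in norm to $\psi(Q)\succeq Q-\gamma Q^2$. Replacing $B_k$ by $\psi(B_k)$ and changing $\varepsilon_k$, we obtain (4.6).

The new sequence $(B_k)$ is bounded in $L^\infty$. Pass to a subsequence along which $u_k$, $u_k^*$ and $f(\cdot,u_k)$ converge a.e. For a.e. $t$, every cluster point $S$ of $(B_k(t))$ then satisfies $(\bar u^*(t),S)\in\bar J^{2,-}f_t(\bar u(t))$.

Apply weak compactness and Mazur's lemma in $L^2$ of a finite measure equivalent to $\mu$. We obtain convex combinations of the tails of $(B_k)$ converging a.e. to some $B$. The matrix $B(t)$ lies in the convex hull of the cluster points, and (4.6) passes to the limit by dominated convergence. If $T$ is countable, a diagonal subsequence of $(B_k)$ itself converges a.e. □

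No convex hull occurs in the sequential assertion. Whether it can be removed from the point assertion for every measure is left open.

Outside Hilbert space, or when (C1)–(C3) fail, a formula with nets remains valid. In a Banach space, the second component of a subjet is understood as a continuous quadratic form.

**Corollary 4.2.** *Let $f$ be a normal integrand satisfying (2.1), let $X$ be any Banach space, let $A:X\to L^2$ be continuous and linear, and let $(\bar x^*,Q)\in J^{2,-}(\mathfrak I_f\circ A)(\bar x)$. Then there are nets satisfying* (a), (c), (d), (e) *of Theorem 4.1 and, for every $\eta\in X$,*

$$\lim_i\langle u_i^*,A\eta\rangle=\langle\bar x^*,\eta\rangle,\qquad\liminf_iB_i[A\eta]\ge Q[\eta].$$

*Proof.* Assume $\bar x=0$. Theorem 4.1 applies to the restriction of $A$ to any finite dimensional subspace $E$. For $\varepsilon>0$, choose a term of the resulting sequence for which all the errors, measured with the norm induced by $X$, are less than $\varepsilon$. Order the pairs $(E,\varepsilon)$ by increasing $E$ and decreasing $\varepsilon$. □

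## 5. The integral sum and the case $p=\infty$

We return to (1.1). Assertion (e) of Theorem 4.1 shows that the set where $u_k$ is far from $\bar x$ contributes nothing in the limit, at first or second order. This leads to uniform convergence.

**Theorem 5.1.** *Let $f$ be a normal integrand on $T\times\mathbb R^n$. Assume that, for some $\rho>0$ and $\alpha\in L^1(T,\mathbb R)$,*

$$f(t,x)\ge-\alpha(t)\quad\text{whenever }|x-\bar x|\le\rho.$$

*Let $I_f(\bar x)$ be finite and $(\bar x^*,Q)\in J^{2,-}I_f(\bar x)$. Then there are $u_k\in L^\infty(T,\mathbb R^n)$, $u_k^*\in L^1(T,\mathbb R^n)$ and $B_k\in L^1(T,\mathbb S^n)$ such that*

(a) $(u_k^*(t),B_k(t))\in J^{2,-}f_t(u_k(t))$ *a.e.;*

(b) $\int_Tu_k^*\,d\mu\to\bar x^*$ *and* $\int_TB_k\,d\mu\to Q$*;*

(c) $\|u_k-\bar x\|_\infty\to0$ *and* $\int_T|f(t,u_k(t))-f(t,\bar x)|\,d\mu(t)\to0$*;*

(d) $\int_T\langle u_k^*,u_k-\bar x\rangle\,d\mu\to0$.

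*In addition, for some sequence $x_k\to\bar x$,*

(e) $\int_T\big(|u_k^*|\,|u_k-x_k|+|B_k|\,|u_k-x_k|^2\big)\,d\mu\to0$.

*Proof.* The statement is invariant under replacing $(\mu,f)$ by $(\beta\mu,f/\beta)$ with $\beta>0$ measurable. We may therefore assume that $\mu(T)=1$. We may also assume that $\bar x=0$ and that $f(t,0)$ is finite for all $t$.

Let $\tilde f$ equal $f$ for $|x|\le\rho$ and $+\infty$ elsewhere. Let $j:\mathbb R^n\to L^2$ be the embedding as constants, so that $j^*v=\int_Tv\,d\mu$ and $j^*Bj=\int_TB\,d\mu$. Theorem 4.1, applied to $\tilde f$ and $j$, gives sequences $x_k,\tilde u_k,\tilde u_k^*,\tilde B_k$. Put $d_k:=\|\tilde u_k-jx_k\|$.

Fix $0<\delta<\rho$ and put $m:=f(\cdot,0)+\alpha+1$. Let $v(t)$ be a measurable minimizer of $\tilde f_t+m(t)|\cdot|^2/\delta^2$. Comparison with $0$ gives

$$|v(t)|<\delta,\qquad-\alpha(t)\le f_t(v(t))\le f_t(0).$$

The mappings $v^*:=-2mv/\delta^2$ and $V:=-(2m/\delta^2)\,\mathrm{Id}$ are integrable, and $(v^*(t),V(t))\in J^{2,-}f_t(v(t))$.

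Let $S_k:=\{t:|\tilde u_k(t)|>\delta\}$. For large $k$ we have $|x_k|\le\delta/2$, and hence $\mu(S_k)\le4d_k^2/\delta^2\to0$. By (e) of Theorem 4.1,

$$\int_{S_k}|\tilde u_k^*|\,d\mu\le\frac2\delta\|\tilde u_k^*\|\,d_k\to0,\qquad\int_{S_k}|\tilde B_k|\,d\mu\le\frac4{\delta^2}\|\tilde B_k\|_\infty d_k^2\to0.\tag{5.1}$$

Define $(u_k,u_k^*,B_k')$ to be $(v,v^*,V)$ on $S_k$ and $(\tilde u_k,\tilde u_k^*,\tilde B_k)$ elsewhere. Then $\|u_k\|_\infty\le\delta<\rho$, so this triple satisfies (a) for $f$ itself. Also, $f(\cdot,u_k)\to f(\cdot,0)$ in $L^1$. By (5.1), $\int_Tu_k^*\,d\mu\to\bar x^*$, and for some $\varepsilon_k'\to0$

$$D_k:=\int_TB_k'\,d\mu-Q+\varepsilon_k'\mathrm{Id}\succeq0.$$

Put $B_k:=B_k'-D_k$. Assertion (a) is preserved, and $\int_TB_k\,d\mu=Q-\varepsilon_k'\mathrm{Id}$.

We have $|D_k|\le\|\tilde B_k\|_\infty+O(1)$ and $|u_k-x_k|\le3|\tilde u_k-x_k|$. The integral in (e) is thus at most

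$$\|\tilde u_k^*\|\,d_k+\big(\|\tilde B_k\|_\infty+9|D_k|\big)d_k^2+\int_{S_k}\big(2\delta|v^*|+4\delta^2|V|\big)\,d\mu,$$

which tends to $0$. A diagonal choice as $\delta\to0$ gives (a), (b), (c) and (e). Assertion (d) follows from (b), (e) and $x_k\to0$. □

**Example 5.1.** Let $T=[-1,1]$ with Lebesgue measure and $f(t,x)=|x-t|$, so that $(0,2)\in J^{2,-}I_f(0)$. For $t\ne0$, every element of $\bar J^{2,-}f_t(0)$ has a nonpositive second component. The limit in Theorem 5.1 therefore cannot be replaced by an integral of limiting subjets at $\bar x$, even for convex, uniformly Lipschitz summands.

**Example 5.2.** The failure of the sum rule in Hilbert space is due to [7]. Here is a simple instance. On $\ell^2$, with its canonical basis $(e_i)$, take $f_1(x)=\|x^+\|^2$ and $f_2(x)=\|x^-\|^2$. Then $(0,2\,\mathrm{Id})\in J^{2,-}(f_1+f_2)(0)$.

Let $(u^*,B)\in J^{2,-}f_1(u)$. For each $s>0$,

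$$f_1(u-se_i)-f_1(u)+s\langle u^*,e_i\rangle\to0\quad\text{as }i\to\infty.$$

Hence $\limsup_iB[e_i]\le0$. The same holds for $f_2$, so sums of such operators cannot approach $2\,\mathrm{Id}$ in norm.

## 6. The Jacobi condition

Let $\Lambda$ be a normal integrand on $[0,1]\times\mathbb R^{2m}$. We consider the minimization of

$$\mathcal A(x):=\int_0^1\Lambda(t,x(t),\dot x(t))\,dt$$

over arcs with fixed endpoints. The following theorem gathers approximate Euler, Legendre and Jacobi conditions in one inclusion. In its first case $\Lambda$ may take the value $+\infty$, so constraints on the state and the velocity are allowed.

**Theorem 6.1.** *Assume that $\Lambda(t,x,v)\ge-\alpha(t)-c|x|^2$ with $\alpha\in L^1$. Assume also that either every $\Lambda(t,x,\cdot)$ is convex, or every $\Lambda_t$ is $\kappa$-semiconcave on $\mathbb R^{2m}$ for a common $\kappa$. Let $\bar x\in W^{1,2}$ be a local minimizer for the $W^{1,2}$ norm, with finite value, and put $\bar u:=(\bar x,\dot{\bar x})$.*

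*Then there are $u_k\to\bar u$ and $r_k\to0$ in $L^2$, positive numbers $\varepsilon_k\to0$, arcs $p_k\in W^{1,2}$, and Lipschitz mappings $P_k:[0,1]\to\mathbb S^m$, such that $\Lambda(\cdot,u_k)\to\Lambda(\cdot,\bar u)$ in $L^1$ and*

$$\left((\dot p_k,\ p_k+r_k),\ \begin{pmatrix}\dot P_k&P_k\\P_k&-\varepsilon_k\mathrm{Id}\end{pmatrix}\right)(t)\in J^{2,-}\Lambda_t(u_k(t))\quad\text{a.e.}\tag{6.1}$$

*Proof.* Take $X=W_0^{1,2}$ with the norm $\|\dot\eta\|$, and put $A\eta:=(\eta,\dot\eta)$ and $f(t,y):=\Lambda(t,\bar u(t)+y)$. Then $(0,0)\in J^{2,-}F(0)$.

In the convex case, (C3) holds. Indeed, the integral of a nonnegative normal integrand which is convex in $v$ is sequentially lsc for strong convergence in $x$ and weak convergence in $v$ [9]. We apply this to $\Lambda+\alpha+c|x|^2$.

In the semiconcave case, the inequality $f_t(y)\le2f_t(0)-f_t(-y)+\kappa|y|^2$ and the lower bound show that $\mathfrak I_f$ is bounded on bounded sets. Being semiconcave, it is Lipschitz on them, so (C2) holds.

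Apply Theorem 4.1, translate the points back by $\bar u$, and write $u_k^*=(a_k,b_k)$. Let $p_k$ be the primitive of $a_k$ for which $r_k:=b_k-p_k$ has mean zero. Then $\langle u_k^*,A\eta\rangle=\int_0^1\langle r_k,\dot\eta\rangle\,dt$ on $X$. Therefore $\|r_k\|=\|A^*u_k^*\|\to0$.

The rest is the classical Riccati argument. Fix $k$, write

$$\tilde B:=B_k+\begin{pmatrix}0&0\\0&2\varepsilon_k\mathrm{Id}\end{pmatrix}=\begin{pmatrix}U&V^{\top}\\V&W\end{pmatrix},\qquad q(\eta):=\int_0^1\tilde B[(\eta,\dot\eta)]\,dt,$$

and note that $q(\eta)\ge\varepsilon_k\|\dot\eta\|^2$ on $W_0^{1,2}$. Test this with $\dot\eta=(s_i\mathbf 1_S-\int_Ss_i)\,e$, where $(s_i)$ are the Rademacher functions, $S$ is measurable and $e\in\mathbb R^m$. Letting $i\to\infty$ gives $W\succeq\varepsilon_k\mathrm{Id}$ a.e.

Any arc of $W^{1,2}$ is the sum of an element of $W_0^{1,2}$ and an affine arc. Young's inequality therefore provides $M>0$ such that

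$$q(\eta)+M|\eta(0)|^2+M|\eta(1)|^2\ge0\quad\text{for all }\eta\in W^{1,2}.\tag{6.2}$$

Let $P$ be the maximal solution of

$$\dot P=U-(V-P)^{\top}W^{-1}(V-P),\qquad P(0)=M\,\mathrm{Id}.$$

On its interval of existence,

$$\tilde B[(x,v)]-\dot P[x]-2\langle Px,v\rangle=W\big[v+W^{-1}(V-P)x\big]\ge0.\tag{6.3}$$

Given $s$ in that interval and $e\in\mathbb R^m$, let $\eta$ equal $e$ on $[s,1]$ and solve $\dot\eta=-W^{-1}(V-P)\eta$ on $[0,s]$. Then (6.2) and (6.3) give

$$P(s)[e]+\int_s^1U[e]\,dt+M|e|^2\ge0.$$

Thus $P$ is bounded below. It is bounded above since $\dot P\preceq U$. It therefore exists and is Lipschitz on $[0,1]$. By (6.3), the matrix in (6.1), with $P_k=P$ and $2\varepsilon_k$ in place of $\varepsilon_k$, is at most $B_k$. This proves (6.1). □

Under a qualification condition one can pass to the limit in (6.1). An absolutely continuous arc $\bar x$ with finite value is a *weak local minimizer* if $\mathcal A(\bar x+\eta)\ge\mathcal A(\bar x)$ for all Lipschitz $\eta$ vanishing at $0$ and $1$ with $\|\dot\eta\|_\infty$ small enough.

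**Theorem 6.2.** *Let $\bar x$ be a weak local minimizer, and assume that*

(QC) *for some $\rho,\kappa>0$ and a.e. $t$, the function $\Lambda_t$ is $\kappa$-Lipschitz and $\kappa$-semiconcave on the ball of radius $\rho$ centered at $(\bar x(t),\dot{\bar x}(t))$.*

*Then there are a Lipschitz arc $p$ and a mapping $P:\,]0,1[\,\to\mathbb S^m$ of locally bounded variation, with $dP$ having a negative semidefinite singular part, such that for a.e. $t$*

$$(\dot p(t),\dot P(t))\in\operatorname{co}\left\{(a,R):\ \left((a,p(t)),\begin{pmatrix}R&P(t)\\P(t)&0\end{pmatrix}\right)\in\bar J^{2,-}\Lambda_t(\bar x(t),\dot{\bar x}(t))\right\}.\tag{6.4}$$

*Proof.* We may assume that $\bar x=0$, that $\Lambda(t,0,0)=0$, and that (QC) holds for all $t$. We first reduce to a global minimizer.

Multiply $\Lambda_t$ by a fixed smooth nonnegative cutoff, supported in the open ball of radius $\rho$ and equal to $1$ near $0$. Extended by zero, the product $\hat\Lambda_t$ is bounded, $\kappa'$-Lipschitz and $\kappa'$-semiconcave on $\mathbb R^{2m}$, uniformly in $t$. Choose $\sigma>0$ such that

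$$\int_0^1\hat\Lambda(t,\eta,\dot\eta)\,dt\ge0\quad\text{whenever }\eta\in W_0^{1,2},\ \|\dot\eta\|_\infty\le4\sigma.$$

For any $x\in W_0^{1,2}$, put $z:=\dot x\,\mathbf 1_{\{|\dot x|>2\sigma\}}$ and define $\eta\in W_0^{1,2}$ by $\dot\eta=\dot x-z+\int_0^1z$. Since $\int_0^1z=-\int_0^1(\dot x-z)$, we have $\|\dot\eta\|_\infty\le4\sigma$. Both $\|x-\eta\|_\infty$ and $\|\dot x-\dot\eta\|_1$ are at most $2\|z\|_1$. Hence

$$\int_0^1\hat\Lambda(t,x,\dot x)\,dt\ge-4\kappa'\|z\|_1.$$

For $|v|>2\sigma$ we have $|v|\le\frac2\sigma(|v|-\sigma)^2$. Thus $0$ is a global minimizer in $W_0^{1,2}$ for the Lagrangian

$$\hat\Lambda(t,x,v)+\frac{8\kappa'}\sigma\big((|v|-\sigma)^+\big)^2.$$

This Lagrangian coincides with $\Lambda$ near the origin, so we may use it in place of $\Lambda$. It is bounded below, and it is $(K-1)$-semiconcave for some $K>1$.

Apply Theorem 6.1, with $\varepsilon_k\le1$. By (6.1), $|\dot p_k|\le\kappa'$ and $(p_k+r_k)$ is bounded in $L^2$. Along a subsequence, $p_k$ converges uniformly to a Lipschitz arc $p$, while $u_k\to0$ and $r_k\to0$ a.e.

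The matrix in (6.1) is at most $(K-1)\mathrm{Id}$. Evaluating this inequality at $(e,P_ke/K)$, with $|e|=1$, we get

$$\dot P_k[e]\le K-|P_ke|^2/K.$$

So $\pi:=P_k[e]/K$ satisfies $\dot\pi\le1-\pi^2$ on $[0,1]$. By comparison with the solutions of the corresponding equation,

$$-\coth(1-t)\le\pi(t)\le\coth t\quad\text{for }0<t<1.$$

The mappings $t\mapsto P_k(t)-Kt\,\mathrm{Id}$ are thus nonincreasing and locally uniformly bounded on $]0,1[$. By Helly's theorem, we may assume that $P_k\to P$ pointwise there. The mapping $P(t)-Kt\,\mathrm{Id}$ is nonincreasing, which gives the stated properties of $P$. Moreover, $(\dot P_k)$ is bounded in $L^1_{\rm loc}$.

Let $\mathcal R(t)$ be the set in braces in (6.4). By (6.1), for a.e. $t$ it contains every cluster point of $Z_k(t):=(\dot p_k(t),\dot P_k(t))$. The compactness theorem for Young measures (see [1]) provides a further subsequence and probability measures $\nu_t$, carried by these cluster points, such that

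$$\int_{t_1}^{t_2}\!\!\int\psi\,d\nu_t\,dt\le\liminf_k\int_{t_1}^{t_2}\psi(Z_k(t))\,dt$$

for all $0<t_1<t_2<1$ and all continuous $\psi\ge0$.

Taking for $\psi$ the norm shows that $\nu_t$ has a barycenter $(a(t),R(t))$ for a.e. $t$. As the dimension is finite, this barycenter belongs to $\operatorname{co}\mathcal R(t)$. Next take $\psi=(\kappa'\pm\langle a,e\rangle)^+$ and $\psi=(K-R[e])^+$, with $|e|=1$. The expressions in parentheses are nonnegative along the sequence and at its cluster points. We obtain

$$p(t_2)-p(t_1)=\int_{t_1}^{t_2}a(t)\,dt,\qquad P(t_2)-P(t_1)\preceq\int_{t_1}^{t_2}R(t)\,dt.$$

Hence $\dot p=a$ and $\dot P\preceq R$ a.e. The set $\operatorname{co}\mathcal R(t)$ is stable under decreasing the second component, and (6.4) follows. □

When $\Lambda_t$ is of class $C^2$, inclusion (6.4) contains the Euler equation and the Legendre condition. If in addition $\Lambda_{vv}$ is positive definite, its second order part is the Riccati form of the Jacobi condition,

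$$\dot P\preceq\Lambda_{xx}-(\Lambda_{xv}-P)\Lambda_{vv}^{-1}(\Lambda_{vx}-P).$$

In general, the convex hull in (6.4) affects only the derivatives $(\dot p,\dot P)$. This is possible because Theorem 4.1 provides actual subjets rather than averages of them. The resulting condition is strictly stronger than its fully convexified version, as the last example shows.

**Example 6.1.** Identify $\mathbb R^2$ with $\mathbb C$, and let $\Lambda(t,x,v)=\varphi(v)$, where $\varphi(v):=\operatorname{Re}(v^3)/|v|$ and $\varphi(0):=0$. This function is of class $C^{1,1}$. At $v=re^{i\vartheta}\ne0$ its Hessian is independent of $r$, and has determinant

$$-14\cos^23\vartheta-9\sin^23\vartheta\le-9.$$

At $v=0$, every matrix in a subjet has an eigenvalue at most $-2$. Hence no matrix in $\bar J^{2,-}\varphi(0)$ is positive semidefinite, and (6.4) rules out the arc $\bar x=0$.

On the other hand, the Hessians at $v$ and $-v$ are opposite. The zero jet therefore lies in $\operatorname{co}\bar J^{2,-}\Lambda_t(0,0)$, and the fully convexified inclusion holds with $p=0$ and $P=0$.

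## References

[1] E. J. Balder, *A general approach to lower semicontinuity and lower closure in optimal control theory*, SIAM J. Control Optim. **22** (1984), 570–598.

[2] J. M. Borwein and Q. J. Zhu, *Techniques of Variational Analysis*, Springer, New York, 2005.

[3] C. Castaing and M. Valadier, *Convex Analysis and Measurable Multifunctions*, Lecture Notes in Mathematics 580, Springer, Berlin, 1977.

[4] R. Correa, A. Hantoute and P. Pérez-Aros, *Sequential and exact formulae for the subdifferential of nonconvex integral functionals*, arXiv:1803.05521.

[5] M. G. Crandall and H. Ishii, *The maximum principle for semicontinuous functions*, Differential Integral Equations **3** (1990), 1001–1014.

[6] M. G. Crandall, H. Ishii and P.-L. Lions, *User's guide to viscosity solutions of second order partial differential equations*, Bull. Amer. Math. Soc. **27** (1992), 1–67.

[7] R. Deville and E. El Haddad, *The subdifferential of the sum of two functions in Banach spaces II. Second order case*, Bull. Austral. Math. Soc. **51** (1995), 235–248.

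[8] A. Hantoute, A. Y. Kruger and M. A. López, *Optimality conditions and subdifferential calculus for infinite sums of functions*, arXiv:2409.00573.

[9] A. D. Ioffe, *On lower semicontinuity of integral functionals I*, SIAM J. Control Optim. **15** (1977), 521–538.

[10] A. D. Ioffe, *Three theorems on subdifferentiation of convex integral functionals*, J. Convex Anal. **13** (2006), 759–772.

[11] A. D. Ioffe and J.-P. Penot, *Limiting subhessians, limiting subjets and their calculus*, Trans. Amer. Math. Soc. **349** (1997), 789–807.

[12] A. D. Ioffe and R. T. Rockafellar, *The Euler and Weierstrass conditions for nonsmooth variational problems*, Calc. Var. Partial Differential Equations **4** (1996), 59–87.

[13] R. Jensen, *The maximum principle for viscosity solutions of fully nonlinear second order partial differential equations*, Arch. Rational Mech. Anal. **101** (1988), 1–27.

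[14] N. V. Krylov, *Controlled Diffusion Processes*, Springer, New York, 1980.

[15] P.-L. Lions, *Viscosity solutions of fully nonlinear second-order equations and optimal stochastic control in infinite dimensions III*, J. Funct. Anal. **86** (1989), 1–18.

[16] O. Lopez and L. Thibault, *Sequential formula for subdifferential of integral sum of convex functions*, J. Nonlinear Convex Anal. **9** (2008), 295–308.

[17] R. J. McCann, *Existence and uniqueness of monotone measure-preserving maps*, Duke Math. J. **80** (1995), 309–323.

[18] B. S. Mordukhovich, *Discrete approximations and refined Euler–Lagrange conditions for nonconvex differential inclusions*, SIAM J. Control Optim. **33** (1995), 882–915.

[19] B. S. Mordukhovich and P. Pérez-Aros, *Generalized sequential differential calculus for expected-integral functionals*, arXiv:2009.12492.

[20] B. S. Mordukhovich and P. Pérez-Aros, *Generalized Leibniz rules and Lipschitzian stability for expected-integral mappings*, arXiv:2101.06711.

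[21] Zs. Páles and V. Zeidan, *Generalized Hessian for $C^{1,1}$ functions in infinite dimensional normed spaces*, Math. Programming **74** (1996), 59–78.

[22] R. R. Phelps, *Convex Functions, Monotone Operators and Differentiability*, 2nd ed., Lecture Notes in Mathematics 1364, Springer, Berlin, 1993.

[23] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

[24] C. Stegall, *Optimization of functions on certain subsets of Banach spaces*, Math. Ann. **236** (1978), 171–176.

[25] L. Thibault, *Sequential convex subdifferential calculus and sequential Lagrange multipliers*, SIAM J. Control Optim. **35** (1997), 1434–1444.
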